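# On the Number of Random Starts Needed by the EM Algorithm with Free Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the EM algorithm for normal mixtures with free mixing rates, means, and covariance matrices, started from random weights. Let $n$ points in $\mathbb R^d$ be drawn from two normal components with fixed, unequal mixing rates and a fixed, sufficiently large Mahalanobis distance. Let their covariance matrices agree up to a fixed factor in the direction of the means. If $n\gg d^2(\ln n)^4$ then, with probability tending to one, a single run reaches a consistent local maximum of the likelihood to accuracy $1/n$ in $O(\ln n)$ steps. Small further differences between the covariance matrices are allowed if $n$ is slightly larger.

For starts from random partitions, the exponent 2 is sharp. If $Cd\le n\le cd^2/\ln d$ then, with high probability, $\exp(cd^2/n)$ runs all keep their initial partitions forever. This holds for any fixed number of components and any separation, provided that the mixing rates and the HDBT ratio are bounded below.

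In fixed dimension, an approximate version of the positive result holds for the trimmed algorithm with a small fraction of arbitrary outliers, if its first subset is chosen robustly.

*AMS subject classification.* Primary 62H30; Secondary 62H12, 62F35.

*Keywords and phrases.* Heteroscedastic mixture models, EM algorithm, EMT algorithm, random starts, global convergence, HDBT ratio.

## 1 Introduction

**1.1 Background, earlier work, and outline.** The likelihood of a heteroscedastic normal mixture has many local maxima, and the usual remedy is to replicate the EM algorithm (Dempster et al., 1977) from random starts. Gallegos and Ritter (2009) start their trimmed version, EMT, from a weight matrix whose rows are uniform on the simplex or random unit vectors. They prove that the estimator is robust but leave open whether the algorithm finds it. A few dozen replications usually sufficed in their four-dimensional experiment, whereas real applications took hundreds of thousands, and they saw little chance of predicting the number. We show that the ratio $d^2/n$ can decide between a single replication and an astronomical number of them.

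The global convergence theorems for EM known to us assume known covariance matrices.

- Xu et al. (2016, 2018), Daskalakis et al. (2017), and Wu and Zhou (2021) treat two components.
- Balanov and Bendory (2026) treat any number of univariate components at the population level.

Results with unknown covariance matrices, such as those of Cai et al. (2019) and Kwon and Caramanis (2020), need a good start. For two components of equal size with a common covariance matrix, Davis et al. (2021) obtain such a start from a spectral method with about $d^2$ observations. Polynomial-time methods unrelated to EM are due to Brubaker and Vempala (2008) and Kalai et al. (2010). With three or more components, randomly started EM can fail even on infinite samples (Jin et al., 2016).

We analyze the algorithm as it is used in practice. It reuses one sample, estimates a full covariance matrix for each component, and starts without information. Theorem 4.1 concerns two well-separated components with unequal mixing rates whose covariance matrices agree off the direction of the means, or nearly so. In the first case, one replication succeeds in $O(\ln n)$ steps as soon as $n\gg d^2(\ln n)^4$. In the second, a slightly larger power of $d$ suffices. Theorem 4.2 is a version for EMT with outliers, in fixed dimension and with a robustly chosen first subset.

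Theorem 5.1 and its corollary give the converse for random partitions. Between a multiple of $d$ and a multiple of $d^2/\ln d$ observations, EM typically never moves a single observation to another class. No amount of separation changes this.

The positive result rests on two observations. First, random weights produce two almost equal components, as McLachlan and Peel (2000) remark. Near such a pair, EM is the power method for the second-moment operator of the quadratic polynomials. Skewness gives this operator exactly one eigenvalue above 1, and its eigenvector depends only on the discriminating direction (Section 2). Second, at infinite separation, EM changes the log-odds of the two clusters monotonically (Section 3).

Several devices are borrowed. Escape from an unstable point along its leading direction in logarithmic time is classical (Kifer, 1981). Comparing two neighboring orbits to show that one of them escapes is an idea of Jin et al. (2017). The freezing in Section 5 is caused by the influence of an observation on its own class. Silva-Sánchez and Lederman (2025) describe this effect for $k$-means in high dimension.

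**1.2 General notation.** We write $\mathrm N_{m,V}$ for a normal distribution and its density, $Qf$ for $\int f\,dQ$, and $P_n$ for the empirical distribution of $x_1,\dots,x_n$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\succeq$ is the Löwner ordering. The logistic function is $\sigma(a)=1/(1+e^{-a})$, with inverse logit. The *HDBT ratio* of $V_1,\dots,V_g$ is the largest $c$ such that $V_j\succeq cV_\ell$ for all $j,\ell$. Positive constants $c,C$ may change from line to line. Except where $d$ is declared fixed, they depend on neither $n$ nor $d$.

**1.3 EM and EMT from random weights.** Given weights $w_j(x_i)\ge0$ with $\sum_jw_j(x_i)=1$, the M-step computes $u_j=\frac1n\sum_iw_j(x_i)$ and the weighted means $m_j$ and scatter matrices $V_j$. The E-step returns
$$w_j=\frac{u_j\mathrm N_{m_j,V_j}}{\sum_\ell u_\ell \mathrm N_{m_\ell,V_\ell}} .$$
EM alternates the two, beginning with an M-step. In EMT, the M-step uses only a subset $R$ of $r$ observations. It is followed by a T-step, which replaces $R$ with the $r$ observations of largest fitted mixture density. Both algorithms are affine equivariant.

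Initial weights are always independent of the data. A *random partition* assigns the observations independently and uniformly to the $g$ components. For $g=2$, *random weights* are i.i.d. variables $w_1(x_i)\in[0,1]$ from a fixed law with mean $1/2$ and variance $\nu>0$. This covers both starts of Gallegos and Ritter.

**1.4 Two-component mixtures.** An affine map brings any mixture of two normal distributions into the form
$$P=\pi_1\mathrm N_{\Delta e_1,V}+\pi_2\mathrm N_{0,I}, \tag{1.1}$$
where $\Delta$ is the Mahalanobis distance of the means w.r.t. the second component. Put
$$v=V(1,1),\qquad h=\|V-\operatorname{diag}(v,1,\dots,1)\|_F .$$
All homoscedastic and all univariate mixtures have $h=0$. Parameters $\vartheta=(u_1,m_1,m_2,V_1,V_2)$ are compared in these coordinates by the norm $\|\vartheta\|=|u_1|+\sum_j(|m_j|+\|V_j\|_F)$. In Sections 2–4, constants may depend on $\pi_1,v,\Delta,\nu$ unless otherwise stated, but not on $h$.

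## 2 The EM Map

**2.1 Moments and log-odds.** Let $\mathcal H=\mathbb R\oplus\mathbb R^d\oplus\mathrm{Sym}(d)$, with the Frobenius inner product on the last summand and norm $|\cdot|$. Put
$$T(x)=\big(1,\;x,\;(xx^{\mathrm T}-I)/\sqrt2\big),\qquad \mathbf 1=(1,0,0).$$
We identify $f\in\mathcal H$ with the polynomial $f(x)=\langle f,T(x)\rangle$. Then $|f|^2=\mathrm N_{0,I}f^2$.

A weighted component $u\mathrm N_{m,V}$ is determined by its moments
$$A=u\,\mathrm N_{m,V}T=\big(u,\;um,\;u(V+mm^{\mathrm T}-I)/\sqrt2\big).$$
The polynomial $\ln(u\mathrm N_{m,V}/\mathrm N_{0,I})$ equals
$$\Lambda(A)=\Big(\ln u-\tfrac12m^{\mathrm T}V^{-1}m+\tfrac12\operatorname{tr}(I-V^{-1}-\ln V),\;\;V^{-1}m,\;\;\tfrac1{\sqrt2}(I-V^{-1})\Big). \tag{2.1}$$
The inverse of $\Lambda$ is $q\mapsto \mathrm N_{0,I}(e^{q}T)$. Hence
$$\Lambda'(A)=\big(u\,\mathrm N_{m,V}(T\otimes T)\big)^{-1}. \tag{2.2}$$

For a distribution $Q$, let
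$$\tau_Q=QT,\qquad K_Q=Q(T\otimes T),\qquad G_Q(q)=Q\big[(\sigma(q)-\tfrac12)T\big].$$
The *state* of a pair of weight functions is $z=Q[(w_1-\frac12)T]$. The M-step returns the components with moments $\tau_Q/2\pm z$. An E-step, followed by averaging w.r.t. a distribution $\widetilde Q$, gives the new state
$$\Psi_{Q,\widetilde Q}(z)=G_{\widetilde Q}\big(\Lambda(\tau_Q/2+z)-\Lambda(\tau_Q/2-z)\big).$$
Thus EM iterates $\Psi_Q=\Psi_{Q,Q}$ with $Q=P_n$. The map is odd, and a change of sign exchanges the components.

We measure closeness of distributions by
$$\operatorname{dist}(Q,\widetilde Q)=\sup_{q\in\mathcal H}\|G_Q'(q)-G_{\widetilde Q}'(q)\|,\qquad G_Q'(q)=Q[\sigma'(q)\,T\otimes T].$$
Taking $q=0$ shows $|\tau_Q-\tau_{\widetilde Q}|\le\|K_Q-K_{\widetilde Q}\|\le4\operatorname{dist}(Q,\widetilde Q)$. Finally, define the convex sets
$$\mathcal A_M=\{A: |A|\le M,\ u\ge1/M,\ V\succeq I/M\},\qquad \mathcal Z_M=\{z:\mathbf 1/2\pm z\in\mathcal A_M\}.$$
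The point of the next lemma is that its constants do not depend on $d$.

**2.2 Lemma.** *Let $M\ge4$. Let $\bar P$ satisfy $\tau_{\bar P}=\mathbf 1$ and $\bar Pf^4\le M|f|^4$ for all $f\in\mathcal H$, and put $\Psi=\Psi_{\bar P}$. There are $c,C$ depending only on $M$ with the following properties.*

*(a) $\Lambda,\Lambda',\Lambda''$ are bounded by $C$ on $\mathcal A_{2M}$, which contains the $c$-neighborhood of $\mathcal A_M$. The derivatives $\Psi',\Psi''$ are bounded by $C$ on $\mathcal Z_M$, and $\Psi'(0)=K_{\bar P}$.*

*(b) If $Q$ and $\widetilde Q$ are within distance $\eta\le c$ of $\bar P$ then, for $z\in\mathcal Z_M$,*
$$\|\Psi_{Q,\widetilde Q}'(z)-\Psi'(z)\|\le C\eta,\qquad|\Psi_{Q,\widetilde Q}(z)-\Psi(z)|\le C\eta|z| .$$

*Proof.* (a) The map $A\mapsto(u,m,V-I)$ is bounded together with two derivatives where $|A|\le 2M$ and $u\ge 1/(2M)$. This gives the inclusion. By $\|XY\|_F\le\|X\|\,\|Y\|_F$, such bounds also hold on $\mathcal A_{2M}$ for all terms of (2.1) other than the trace. The trace vanishes at $V=I$. Its gradient $V^{-2}(I-V)$ is bounded in Frobenius norm, as is the derivative of this gradient.

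Hölder's inequality bounds $G_{\bar P}'$ and $G_{\bar P}''$, and the chain rule bounds $\Psi'$ and $\Psi''$. Moreover, $G'_{\bar P}(0)=K_{\bar P}/4$ and, by (2.2), $\Lambda'(\mathbf 1/2)$ is twice the identity.

(b) Replacing $\mathbf 1$ with $\tau_Q$ changes the argument of $G$ and its derivative by $O(\eta)$. Replacing $G_{\bar P}'$ with $G'_{\widetilde Q}$ costs another $O(\eta)$. This is the first estimate. The second follows by integration from $0$. ∎

**2.3 The reference mixture.** Let $\bar P$ be the mixture (1.1) with $V$ replaced by $\operatorname{diag}(v,1,\dots,1)$. Until the end of Section 4, we shift and rescale the first coordinate so that
$$\bar P=P_0\otimes \mathrm N_{0,I_{d-1}},$$
where $P_0$ has mean 0 and variance 1. By Lemma A.2, Lemma 2.2 applies, with a moment bound that is uniform in $\Delta$. We write $\Psi=\Psi_{\bar P}$ and $K=K_{\bar P}$. The state $z^*$ of the true posterior probabilities $w_1^*,w_2^*$ is a fixed point of $\Psi$.

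Denote the coordinates of $x$ by $x^1,\dots,x^d$. The space $\mathcal H$ is the orthogonal sum of

- the three-dimensional space $\mathcal H_0$ of polynomials in $x^1$,
- the planes spanned by $x^k$ and $x^1x^k$, $k\ge2$,
- the centered quadratic forms in $x^2,\dots,x^d$.

If $F$ depends only on $x^1$ then $\bar P[F\,T\otimes T]$ respects this decomposition. It acts alike on all the planes and is scalar on the last summand, and its blocks do not depend on $d$. The space $\mathcal H_0$ is invariant under $\Psi$, and there $\Psi$ is the univariate map $\Psi_{P_0}$.

The operator $K$ is the identity on $\mathbf 1$ and on $\mathcal H_0^\perp$. Its remaining block is
$$\begin{pmatrix}1&\mu_3/\sqrt2\\ \mu_3/\sqrt2&(\mu_4-1)/2\end{pmatrix}, \tag{2.3}$$
where $\mu_3,\mu_4$ are moments of $P_0$. Assume $\mu_3\neq0$. Then $K$ has exactly one eigenvalue $\lambda>1$, and all others lie in $[0,1]$. A unit eigenvector $p$ for $\lambda$ lies in $\mathcal H_0$ and satisfies $\langle p,(0,e_1,0)\rangle\ne0$. Put
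$$z^+=|\langle z,p\rangle|,\qquad z^-=|z-\langle z,p\rangle p|,\qquad\lambda_1=(1+\lambda)/2 .$$

**2.4 Lemma.** *Let $\theta>0$ and $|y-Kz|\le\zeta|z|$, where $\zeta\le\frac{(\lambda-1)\theta}{2(1+\theta)^2}$. Then*
$$y^--\theta y^+\le\big(1+(1+\theta)\zeta\big)(z^--\theta z^+).$$
*If $z^-\le\theta z^+$ then $y^-\le\theta y^+$ and $y^+\ge\lambda_1z^+$.*

*Proof.* Combine $y^-\le z^-+\zeta(z^-+z^+)$ and $y^+\ge\lambda z^+-\zeta(z^-+z^+)$ with the bound on $\zeta$. ∎

**2.5 Lemma.** *There are $\gamma>0$, a norm $|\cdot|_*$ with $c|z|\le|z|_*\le C|z|$, and a closed $|\cdot|_*$-ball $\mathcal U$ about $z^*$ on which $\|\Psi'\|_*\le1-2\gamma$. Neither $\gamma$ nor the radius depends on $d$.*

*Proof.* By (2.2), $\Psi'(z^*)=\Gamma W$, where
$$\Gamma=\bar P[w_1^*w_2^*\,T\otimes T],\qquad W=W_1^{-1}+W_2^{-1},\qquad W_j=\bar P[w_j^*\,T\otimes T].$$
This operator is self-adjoint for $|z|_*^2=\langle z,Wz\rangle$, with norm $\max_{f\neq0}\langle f,\Gamma f\rangle/\langle f,W^{-1}f\rangle$. Now
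$$\langle f,W^{-1}f\rangle=\min_{f_1+f_2=f}\bar P[w_1^*f_1^2+w_2^*f_2^2]=\langle f,\Gamma f\rangle+\min_{f_1+f_2=f}\bar P(w_1^*f_1-w_2^*f_2)^2 .$$
The last minimum is positive for $f\ne0$. Indeed, $w_1^*/w_2^*$ is the exponential of a nonconstant polynomial and so is not a rational function. Thus $\|\Psi'(z^*)\|_*<1$. By the block structure in 2.3, this bound and the equivalence of norms are uniform in $d$. Lemma 2.2(a) provides the ball. ∎

## 3 Global Convergence in the Population

We first consider infinite separation, where $P_0$ becomes a two-point distribution.

**3.1 Lemma.** *Apply EM to a distribution on two points $a_1,a_2\in\mathbb R$. If initially $0<w_1(a_2)<w_1(a_1)<1$ then $w_1(a_1)$ increases to 1 and $w_1(a_2)$ decreases to 0, uniformly on compact sets of such starts.*

*Proof.* By equivariance, let $a_1=1$ and $a_2=0$. The M-step gives $V_j=m_j(1-m_j)$ and $m_1>m_2$. Up to an additive constant,
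$$\ln u_j\mathrm N_{m_j,V_j}(1)=\ln(u_jm_j)+\chi(m_j),\qquad \chi(m)=-\tfrac32\ln m-\tfrac12\ln(1-m)-\frac{1-m}{2m}.$$
Since $u_1m_1/(u_2m_2)=w_1(1)/w_2(1)$, the E-step yields the first of the following identities. The second follows by symmetry.
$$\begin{aligned}\operatorname{logit}w_1^{\rm new}(1)&=\operatorname{logit}w_1(1)+\chi(m_1)-\chi(m_2),\\ \operatorname{logit}w_1^{\rm new}(0)&=\operatorname{logit}w_1(0)+\chi(1-m_1)-\chi(1-m_2).\end{aligned}$$
The function $\chi$ is strictly increasing, because
$$\chi'(m)=\frac{(1-2m)^2}{2m^2(1-m)} .$$
So $w_1(1)$ increases and $w_1(0)$ decreases. Then $m_1$ increases and $m_2$ decreases, so each later step moves the logits at least as far as the first. The first step depends continuously on the start. ∎

The likelihood is singular at the limit in Lemma 3.1. The final approach at finite separation therefore needs its own argument. Let $\varphi_1,\varphi_2$ be the component densities of $P_0$, and define the *error* of a pair of weight functions by
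$$\varepsilon(w)=\int w_2\varphi_1+\int w_1\varphi_2 .$$

**3.2 Lemma.** *There is $\varepsilon_0>0$, depending only on $\pi_1$ and $v$, with the following property. For all large $\Delta$, EM for $P_0$ converges to the true parameter from every $w$ with $\varepsilon(w)\le\varepsilon_0$.*

*Proof.* Constants in this proof do not depend on $\Delta$. Rescale so that $\varphi_j=\mathrm N_{a_j,s_j^2}$ with $a_1=1$, $a_2=0$, $s_2=s=1/\Delta$, and $s_1=s\sqrt v$. Let $\{j,k\}=\{1,2\}$.

(α) *The M-step.* Let $\varepsilon=\varepsilon(w)$ be small. Plainly $|u_j-\pi_j|\le\varepsilon$. Put $b=\pi_k\int w_j(x-a_j)^2\varphi_k$. The Cauchy–Schwarz inequality gives $b\le C(\varepsilon+s^2\sqrt\varepsilon)$ and
$$u_j\big(V_j+(m_j-a_j)^2\big)=\pi_js_j^2\big(1+O(\sqrt\varepsilon)\big)+b,\qquad u_j|m_j-a_j|\le\sqrt\varepsilon\,(s_j+\sqrt b).$$
Hence
$$(m_j-a_j)^2\le C\varepsilon V_j,\qquad(1-C\sqrt\varepsilon)s_j^2\le V_j\le(1+C\sqrt\varepsilon)s_j^2+C\varepsilon. \tag{3.1}$$

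(β) *The E-step.* Suppose that, for both $j$,
$$u_j\ge\pi_j/2,\qquad(m_j-a_j)^2\le V_j,\qquad0.9s_j^2\le V_j\le\beta\le1/16 .$$
We claim that the new weights have error at most $Ce^{-c/\beta}$. Use $w_k\le(u_k\mathrm N_{m_k,V_k}/u_j\mathrm N_{m_j,V_j})^{1/2}$. On the interval $|x-a_j|\le1/4$ we have $\mathrm N_{m_k,V_k}\le Ce^{-c/\beta}$. The inequality $(x-m_j)^2\le\frac32(x-a_j)^2+3V_j$ gives $\int\varphi_j\mathrm N_{m_j,V_j}^{-1/2}\le C$. Outside the interval, $\varphi_j$ has mass at most $Ce^{-c/\beta}$. This proves the claim.

(γ) *Iteration.* Apply (β) with $\beta=C(\varepsilon+s^2)$. If $\varepsilon_0\le 1/4$ is small and $\varepsilon,s^2\le\varepsilon_0$, the next error is at most
$$(\varepsilon+s^2)^2\le\varepsilon/2+2s^4\le\varepsilon_0 .$$
So eventually $\varepsilon\le5s^4$. By (3.1), the coordinates $u_1$, $(m_j-a_j)/s_j$, $V_j/s_j^2$ are then within $O(s^2)$ of their true values.

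On a small fixed ball about these values, (β) gives $P_0(w_1w_2)\le Ce^{-c/s^2}$. The derivatives of $w_j(x)$ w.r.t. these coordinates are bounded by $Cs^{-2}(1+x^2)w_1w_2$. The new coordinates are functions of the moments $P_0(w_jx^i)$, $i\le2$, with derivatives $O(s^{-2})$. By Cauchy–Schwarz, the EM-step thus has derivative $O(s^{-4}e^{-c/s^2})$ on the ball. For small $s$ it is a contraction that fixes the true parameter. ∎

**3.3 Proposition.** *Let $\pi_1\ne1/2$ and $v>0$. There are $\Delta_0$ and $\rho_0>0$, depending only on $\pi_1$ and $v$, such that the following holds for $\Delta\ge\Delta_0$. We have $\mu_3\ne0$, and $\Psi^t(z)$ converges to $z^*$ or $-z^*$ for every $z\in\mathcal H_0$ with $0<|z|\le\rho_0$ and $z^-\le z^+$.*

*Proof.* We may take $d=1$. As $\Delta\to\infty$, the components of $P_0$ converge with all moments to point masses at
$$a_1=\sqrt{\pi_2/\pi_1},\qquad a_2=-\sqrt{\pi_1/\pi_2}.$$
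Hence $\mu_3\to a_1+a_2\ne0$, and $\Psi$ converges locally uniformly to the EM map $\Psi_\infty$ of the two-point distribution. Moreover,
$$K\to\mathbf 1\otimes\mathbf 1+\pi_1\pi_2\,\big(T(a_1)-T(a_2)\big)^{\otimes2}.$$
So $\lambda\to\lambda_\infty=1+(a_1+a_2)^2/2>1$. Up to sign, $p$ converges to the unit vector $p_\infty$ in the direction of $T(a_1)-T(a_2)$.

By Lemma 2.2(a), $|\Psi(z)-Kz|\le C|z|^2$ near 0, uniformly in $\Delta$. If $\rho_0$ is small and $\Delta$ is large, Lemma 2.4 with $\theta=1$ therefore applies as long as $|z|\le\rho_0$. Each orbit in question grows until it enters the compact set
$$\mathcal B_\infty=\{z:\ \rho_0\le|z|\le3\lambda_\infty\rho_0,\ |\langle z,p_\infty\rangle|\ge|z|/2\}.$$

The log-odds of the E-step at $z$ are $q=4z+O(|z|^2)$, and $q(a_1)-q(a_2)$ is a nonzero multiple of $\langle q,p_\infty\rangle$. For small $\rho_0$, it does not vanish on $\mathcal B_\infty$. By Lemma 3.1, there is $N$ such that the weights at each point of $\Psi_\infty^N(\mathcal B_\infty)$ have error below $\varepsilon_0/2$ under the two-point distribution, up to exchanging the components. For large $\Delta$, the same then holds for $\Psi$ and $P_0$ with the bound $\varepsilon_0$. Lemma 3.2 finishes the proof. ∎

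From now until the end of Section 4, let $\pi_1\neq1/2$ and $\Delta\ge\Delta_0$ unless otherwise stated. The conclusion survives small relative errors in every step, in any dimension.

**3.4 Lemma.** *There are $M,\rho,\eta_0>0$, independent of $d$, such that $\mathcal U\subseteq\mathcal Z_M$ and the following holds. Let $\eta\le\eta_0$, and suppose that*
$$|z_{t+1}-\Psi(z_t)|\le\eta|z_t|\quad\text{whenever } z_0,\dots,z_t\in\mathcal Z_M .$$
*If $0<|z_0|\le\rho$ and $z_0^-\le\eta_0z_0^+$ then the sequence never leaves $\mathcal Z_M$. Moreover, there is $t_1\le C\ln(1/|z_0|)$ such that, after a change of sign if necessary,*
$$z_t\in\mathcal U,\qquad|z_t-z^*|\le C(1-\gamma)^{t-t_1}+C\eta\qquad(t\ge t_1).$$

*Proof.* Choose $\rho\le\min(\rho_0,1/2)$ so that $\|\Psi'-K\|\le(\lambda-1)/16$ on the ball $|z|\le\rho$. For small $\eta_0$, Lemma 2.4 with $\theta=1$ applies in this ball. So $z_t^-\le z_t^+$ persists, and $z_t^+$ grows at least by the factor $\lambda_1$ in each step.

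Let $z^\perp$ be the distance of $z$ from $\mathcal H_0$. Comparing $\Psi$ at $z_t$ and at its projection to the invariant space $\mathcal H_0$ gives
$$z_{t+1}^\perp\le\big(1+(\lambda-1)/16\big)z_t^\perp+2\eta z_t^+ .$$
The factor is less than $\lambda_1$, so $z_t^\perp/z_t^+\le C\eta_0$ throughout. The last iterate before the sequence leaves the ball has norm at least $\rho/(2\lambda)$. It therefore lies within $C\eta_0$ of
$$\mathcal B=\{z\in\mathcal H_0:\ z^-\le z^+,\ \rho/(3\lambda)\le|z|\le\rho\}.$$

This compact set does not depend on $d$. The ball about $z^*$ with half the radius of $\mathcal U$ is invariant under $\Psi$. By Proposition 3.3 and compactness, there is $N$ such that $\Psi^N(\mathcal B)$ lies in the union of this ball and its negative. Choose $M$ so that $\mathcal Z_M$ contains a fixed neighborhood of $\mathcal U$, of the ball $|z|\le\rho$, and of $\bigcup_{t\le N}\Psi^t(\mathcal B)$.

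As $\Psi$ is Lipschitz on $\mathcal Z_M$, the sequence reaches $\pm\mathcal U$ after $N$ further steps if $\eta_0$ is small. In $\mathcal U$, Lemma 2.5 gives
$$|z_{t+1}-z^*|_*\le(1-2\gamma)|z_t-z^*|_*+C\eta ,$$
and the remaining claims follow. ∎

## 4 When One Replication Suffices

Lemma 3.4 does not apply directly to a random start. The initial state has norm of order $d/\sqrt n$, but its component along $p$ is only of order $1/\sqrt n$. Sampling errors in the other directions might cancel this component. We exclude this by moving the data slightly and comparing two runs.

**4.1 Theorem.** (Global convergence from random weights.) *Fix $\pi_1\ne1/2$, $v>0$, $\Delta\ge\Delta_0(\pi_1,v)$, and the law of the random weights. There are $h_0,C_0,C>0$ and $\gamma\in(0,1)$ with the following property. Let $x_1,\dots,x_n$ be i.i.d. from the mixture (1.1), with parameter $\vartheta^*$. The dimension $d$ and the matrix $V$ may vary with $n$, subject to $V(1,1)=v$ and*
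$$h\le h_0,\qquad \frac{d^2(\ln n)^4}{n^{1-C_0h}}\to0. \tag{4.1}$$
*Then there are estimators $\hat\vartheta_n$, depending on the data alone, such that:*

*(a) $\|\hat\vartheta_n-\vartheta^*\|=O_P(d/\sqrt n)$, and $\hat\vartheta_n$ is a local maximum of the likelihood with probability tending to one.*

*(b) With probability tending to one, all iterates $\vartheta^{(t)}$ of EM started from random weights are defined and, up to exchanging the components,*
$$\|\vartheta^{(t)}-\hat\vartheta_n\|\le(1-\gamma)^{t-C\ln n}\qquad\text{for all }t\ge C\ln n .$$

*Proof.* Write $\Psi_n=\Psi_{P_n}$ and $\omega_i=w_1(x_i)-\frac12$ for the centered initial weights. Then
$$z_0=\frac1n\sum_i\omega_iT(x_i),\qquad z_{t+1}=\Psi_n(z_t).$$
Let $M,\rho,\eta_0$ be as in Lemma 3.4.

(α) *A good event.* By Lemmas A.2 and A.3 and (4.1), $\operatorname{dist}(P_n,\bar P)\le Ch+o_P(1/\ln n)$. Put $\eta_n=C_1h+1/\ln n$. Choose first $c_1$ small and then $C_1$ large. Then $\operatorname{dist}(P_n,\bar P)\le c_1\eta_n$ holds with probability tending to one and, by Lemma 2.2, implies
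$$\|\Psi_n'-\Psi'\|\le\eta_n\ \text{ on }\mathcal Z_M,\qquad\|\Psi_n'(z)-K\|\le C_2\eta_n\ \text{ for }|z|\le\eta_n. \tag{4.2}$$
By taking $h_0$ small and $n$ large, we may assume $\eta_n$ smaller than any given constant.

Let $C_3=2/\ln\lambda_1$, $N=\lceil C_3\ln n\rceil$, and $C_0=4C_1C_2C_3$. Put $\nu_n=\frac1n\sum\omega_i^2$ and $\bar x=\frac1n\sum\omega_i^2x_i$. Let $E$ be the event
$$\operatorname{dist}(P_n,\bar P)\le c_1\eta_n,\qquad|z_0|\le\frac{n^{-C_0h/2}}{(\ln n)^{2}},\qquad\nu_n\ge\frac\nu2,\qquad|\bar x|\le\frac1{\ln n}.$$
We have $\mathrm E|z_0|^2\le Cd^2/n$ and, since $P$ has mean zero, $\mathrm E|\bar x|^2\le Cd/n$. So the probability of $E$ tends to one.

(β) *Moving the data.* Fix the weights, and let $\tilde x_i=x_i+b\,\omega_ie_1$ with $b\in\mathbb R$. Suppose that both data sets belong to $E$. A tilde marks quantities computed from the second. We have
$$\tilde z_0-z_0=\Big(0,\;\;b\nu_ne_1,\;\;\tfrac1{\sqrt2}\big[b(e_1\bar x^{\mathrm T}+\bar xe_1^{\mathrm T})+\tfrac{b^2}n\textstyle\sum_i\omega_i^3\,e_1e_1^{\mathrm T}\big]\Big).$$
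The middle entry shows $|b|\le C/(\ln n)^2$, and so the last entry is $o(|b|)$. Put $y_t=\tilde z_t-z_t$. Since $\langle p,(0,e_1,0)\rangle\ne0$, there are constants $c_2,\theta_1$ such that
$$y_0^+\ge c_2|b|,\qquad y_0^-\le\theta_1y_0^+. \tag{4.3}$$

The two maps differ much less than the two starts do:
$$|\widetilde\Psi_n(z)-\Psi_n(z)|\le C|b|\,|z|\qquad(|z|\le\eta_n). \tag{4.4}$$
To see this, note that differentiation w.r.t. $x^1$ has norm at most $\sqrt2$ on $\mathcal H$, and that $\|K_{P_n}\|\le C$ on $E$. Taylor's formula for quadratic polynomials gives
$$\frac1n\sum_i\big(f(\tilde x_i)-f(x_i)\big)^2\le Cb^2|f|^2,\qquad f\in\mathcal H .$$
Hence $|\tau_{\widetilde P_n}-\tau_{P_n}|\le C|b|$. Moreover, $\langle f,G_{\widetilde P_n}(q)-G_{P_n}(q)\rangle$ equals
$$\frac1n\sum_i\Big[\big(\sigma(q(\tilde x_i))-\sigma(q(x_i))\big)f(\tilde x_i)+\big(\sigma(q(x_i))-\tfrac12\big)\big(f(\tilde x_i)-f(x_i)\big)\Big].$$
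By Cauchy–Schwarz, this is at most $C|b||q||f|$. Finally, $q=\Lambda(\tau/2+z)-\Lambda(\tau/2-z)$ and its derivative w.r.t. $\tau$ are both $O(|z|)$. This proves (4.4).

(γ) *The run leaves the ball of radius $\eta_n$ within $N$ steps.* Call a data set *slow* if it belongs to $E$ and $|z_t|\le\eta_n$ for all $t\le N$. If both data sets in (β) are slow then, by (4.2) and (4.4),
$$|y_{t+1}-Ky_t|\le C\eta_n(|y_t|+|b|),\qquad t<N .$$
The right side is at most $C\eta_n|y_t|$ as long as $y_t^+\ge c_2|b|$. By (4.3), Lemma 2.4, and induction,
$$c_2|b|\,n^2\le c_2|b|\lambda_1^N\le y_N^+\le2\eta_n .$$
Thus, on each line in $\mathbb R^{nd}$ with direction $(\omega_ie_1)_i$, the slow data sets lie in a parameter interval of length at most $1/n$.

Condition on the weights, on the true labels, and on the line that contains the data. The position on the line is then normal with variance at least $c/n$. Its density is at most $C\sqrt n$, so the data are slow with probability at most $C/\sqrt n$.

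(δ) *The run leaves the ball close to the direction $\pm p$.* On $E$, let $t\le N$ be the first time with $|z_t|>\eta_n$. Lemma 2.4 with $\theta=\eta_0/2$ gives
$$z_t^--\tfrac12\eta_0z_t^+\le(1+2C_2\eta_n)^N|z_0|\le Cn^{C_0h/2}|z_0|\le\frac C{(\ln n)^{2}}=o(\eta_n).$$
Hence $z_t^-\le\eta_0z_t^+$ for large $n$. Also $\eta_n<|z_t|\le2\lambda\eta_n\le\rho$. By (4.2), Lemma 3.4 applies from time $t$ on. The run enters $\pm\mathcal U$ within $C\ln\ln n$ further steps.

(ε) *The limit.* By (4.2) and Lemma 2.5, $\Psi_n$ maps $\mathcal U$ into itself and contracts it by the factor $1-\gamma$. Let $\hat z$ be its fixed point there and $\hat\vartheta_n$ the associated parameter. Parameters are Lipschitz functions of the moments on $\mathcal A_{2M}$, so (b) follows.

EM started from any parameter near $\hat\vartheta_n$ has its first state in $\mathcal U$. It therefore converges to $\hat\vartheta_n$, and it never decreases the likelihood. So $\hat\vartheta_n$ is a local maximum.

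The true state $z_P$ of $P$ is fixed by $\Psi_P$. It lies within $Ch$ of $z^*$, hence in $\mathcal U$. With $q_P$ the true log-odds,
$$|\hat z-z_P|\le C|\Psi_n(z_P)-\Psi_P(z_P)|\le C|\tau_{P_n}-\tau_P|+C|G_{P_n}(q_P)-G_P(q_P)| .$$
Both terms have second moment at most $Cd^2/n$. This proves (a). ∎

We next admit trimming and outliers.

**4.2 Theorem.** (One run of EMT with outliers.) *Fix $\pi_1,v,\Delta$ and the law of the weights as in Theorem 4.1, and fix $d$, $M_0\ge1$, and $\delta>0$. There is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and each mixture (1.1) with $h\le\alpha_0$.*

*Replace up to $\alpha n/2$ observations of the sample with arbitrary points before the weights are drawn. Let $(m^0,V^0)$ be preliminary estimates which, with probability tending to one, satisfy*
$$|m^0|\le M_0,\qquad I/M_0\preceq V^0\preceq M_0I .$$
*Put $r=n-\lfloor\alpha n\rfloor$. Start EMT with random weights on the $r$ observations closest to $m^0$ in the Mahalanobis distance of $V^0$. Then, with probability at least $1-\delta$ for large $n$, all iterates after step $C\ln n$ are within $\delta$ of $\vartheta^*$, up to exchanging the components.*

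*Proof.* Constants may depend on $d$ and $M_0$, but not on $\alpha$. Let $P_n$ refer to the original sample.

(α) *Retained sets are close to $\bar P$.* Suppose that $R$ consists of the $r$ observations with the largest values of a function $F$ such that
$$ce^{-C|x|^2}\le F(x)\le Ce^{-c|x|^2}. \tag{4.5}$$
More than $\alpha n/3$ original observations are discarded. With probability tending to one, fewer than this number have $|x|^2>C\ln(1/\alpha)$. So some discarded point has $|x|^2\le C\ln(1/\alpha)$. By (4.5), all points of $R$ satisfy such a bound, with a larger $C$.

The empirical distribution $Q_R$ arises from $P_n$ by adding at most $\alpha n/2$ such points, deleting at most $3\alpha n/2$ points, and renormalizing. By Cauchy–Schwarz,
$$\operatorname{dist}(Q_R,P_n)\le C\alpha\ln^2(1/\alpha)+C(\alpha P_n|T|^4)^{1/2}.$$
By Lemmas A.2 and A.3, with probability tending to one, $\operatorname{dist}(Q_R,\bar P)\le C\sqrt{\alpha_0}$ for all such $R$ simultaneously.

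(β) *EMT is a perturbed orbit.* Let $Q_t$ be the empirical distribution of the $t$-th retained set, so that $z_{t+1}=\Psi_{Q_t,Q_{t+1}}(z_t)$. Step (α) applies to $Q_0$ with $F=\mathrm N_{m^0,V^0}$. If it applies to $Q_t$ and $z_t\in\mathcal Z_M$ then both fitted components lie in $\mathcal A_{2M}$. Their mixture satisfies (4.5), so (α) applies to $Q_{t+1}$. By Lemma 2.2(b), the sequence $(z_t)$ satisfies the perturbation hypothesis of Lemma 3.4 with $\eta=C\sqrt{\alpha_0}$.

(γ) *The start.* Given the data, $\mathrm E|z_0|^2\le C/n$. Moreover, $\sqrt r\langle z_0,p\rangle$ is a sum of independent, centered, uniformly small terms. Its variance is $\nu\langle p,K_{Q_0}p\rangle\ge\nu$. By the central limit theorem and Markov's inequality, there is $\theta_1$, independent of $\alpha$, such that
$$z_0^-\le\theta_1z_0^+,\qquad1/\theta_1\le\sqrt n\,|z_0|\le\theta_1$$
with probability at least $1-\delta/2$ for large $n$.

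Fix $k$ with $\theta_1\lambda^{-k}\le\eta_0/2$. Since $|z_k-K^kz_0|\le C^k(\eta+o(1))|z_0|$, we have $z_k^-\le\eta_0z_k^+$ and $|z_k|\asymp n^{-1/2}$ if $\alpha_0$ is small. Lemma 3.4 applies from time $k$ on. After $C\ln n$ steps, the parameters remain within $C\sqrt{\alpha_0}\le\delta$ of $\vartheta^*$. ∎

**4.3 Remarks.** (a) In both theorems, all fitted components stay in $\mathcal A_{2M}$, so their HDBT ratio is bounded below. The theorems therefore also hold for the HDBT-constrained M-step, provided that its constant is small enough.

(b) The half-sample minimum covariance determinant estimator (Rousseeuw, 1985) is an affine equivariant choice of $(m^0,V^0)$. Indeed, every half of the modified data contains at least $n/4$ original observations. Thin slabs have uniformly small mass, so with probability tending to one every half has scatter matrix $\succeq cI$. Comparison with an uncontaminated half bounds the minimal determinant. This bounds $V^0$, and then $m^0$.

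(c) The logarithmic running time does not extend to all mixtures with $\pi_1=1/2$. Let $\pi_1=1/2$, $v=1$, $h=0$, and fix $d$. Then $\mu_3=0$ and $\mu_4<3$, so $\|K\|=1$ by (2.3). Since $\Psi_n$ is odd,
$$|\Psi_n(z)|\le\big(1+O_P(n^{-1/2})+O_P(1)|z|^2\big)|z|$$
near 0. After $\sqrt n$ steps, the two fitted components still differ only by $O_P(n^{-1/2})$, however large $\Delta$ is.

## 5 When Replications Do Not Help

An observation lowers its own squared Mahalanobis distance from its class by about $d^2/n$. Between the classes of a random partition, all other differences are of order $d/\sqrt n$. For $n\ll d^2$, the first effect prevails.

**5.1 Theorem.** (Frozen partitions.) *Let $g\ge2$ and $\pi_0,c_0>0$. There are $c,C>0$, depending only on these numbers, with the following property. Let $x_1,\dots,x_n$, $n\ge Cd$, be i.i.d. from any mixture of $g$ normal components with mixing rates at least $\pi_0$ and HDBT ratio at least $c_0$. Start EM from a random partition with labels $L_1,\dots,L_n$. With probability at least*
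$$1-Cn\exp(-cd^2/n),$$
*all iterates satisfy $w_{L_i}(x_i)\ge1-n^{-2}$ for all $i$, and their HDBT ratios are at least $1-C\sqrt{d/n}$.*

*Proof.* Put $\kappa=d^2/n\le d$. We may assume that $\kappa$ exceeds any given multiple of $\ln n$, since the claim is otherwise empty for small $c$. In particular, $d$ is large.

Standardize the mixture to have mean 0 and covariance matrix $I$. Its components $\mathrm N_{m_k^*,V_k^*}$ then satisfy $|m_k^*|^2\le1/\pi_0$ and $\|V_k^*\|\le1/\pi_0$. The between-components covariance matrix is $\preceq I$ and has rank at most $g$. The HDBT bound thus gives $\operatorname{tr}V_k^*\ge c_0(d-g)$.

The vectors $\xi_i=(1,x_i)$ are isotropic and uniformly sub-Gaussian. Let $\Sigma_k$ be their second-moment matrix under component $k$; its norm is bounded. Let $n_j$ be the size of class $j$, and put
$$S_j=\frac1{n_j}\sum_{L_i=j}\xi_i\xi_i^{\mathrm T}.$$
By A.1(b), (d), and (e), outside an event of probability $Cne^{-cd}$ we have, for all $i$ and $j$,
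$$n_j\ge\frac n{2g},\qquad\|S_j-I\|\le C\sqrt{d/n}\le\frac14,\qquad cd\le|\xi_i|^2\le Cd. \tag{5.1}$$
Up to a common constant, the first M-step gives
$$2\ln u_j\mathrm N_{m_j,V_j}(x_i)=2\ln u_j-\ln\det S_j-\xi_i^{\mathrm T}S_j^{-1}\xi_i. \tag{5.2}$$
Let $\epsilon\in(0,1)$ be a constant to be chosen below.

(α) *The classes are alike on average.* Put $\phi_k(S)=\ln\det S+\operatorname{tr}S^{-1}\Sigma_k$. On the convex set $\|S-I\|\le1/2$, its gradient is bounded in operator norm. So $\phi_k$ is Lipschitz there w.r.t. the trace norm. Extend it from this set to all symmetric matrices with the same Lipschitz constant.

Define $\widetilde S_j$ like $S_j$, but omit terms with $|\xi_i|^2>Cd$ and divide by $\max(n_j,n/(2g))$. Under (5.1), $\widetilde S_j=S_j$. Changing one pair $(x_i,L_i)$ changes $\widetilde S_j$ by at most $Cd/n$ in trace norm. By symmetry, $\mathrm E\phi_k(\widetilde S_j)$ does not depend on $j$. Hence A.1(e) gives
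$$|\phi_k(S_j)-\phi_k(S_\ell)|\le\epsilon\kappa\qquad\text{for all }j,k,\ell,$$
outside a further event of probability $Ce^{-c\epsilon^2\kappa}$.

(β) *Each observation prefers its own class.* Let $x_i$ come from component $k$, and let $j=L_i\ne\ell$. Put
$$S_j^-=S_j-\xi_i\xi_i^{\mathrm T}/n_j,\qquad B=S_\ell^{-1}-(S_j^-)^{-1},\qquad b=\xi_i^{\mathrm T}(S_j^-)^{-1}\xi_i .$$
The Sherman–Morrison formula gives $\xi_i^{\mathrm T}S_j^{-1}\xi_i=b-b^2/(n_j+b)$. Under (5.1), we have $b^2/(n_j+b)\ge c_1\kappa$ and $\|B\|\le C\sqrt{d/n}$, whence $\|B\|_F^2\le C\kappa$.

Given the labels, $B$ is independent of $x_i$. Apply A.1(d) conditionally on the labels, on $k$, and on a matrix $B$ obeying this bound. It gives
$$|\xi_i^{\mathrm T}B\xi_i-\operatorname{tr}B\Sigma_k|\le\epsilon\kappa\qquad\text{for all }i,\ell,$$
outside a further event of probability $Cne^{-c\epsilon^2\kappa}$.

Replacing $S_j^-$ with $S_j$ changes $\operatorname{tr}B\Sigma_k$ by $O(d/n)$. With $\epsilon\le c_1/8$, (5.2) now yields
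$$\begin{aligned}2\ln\frac{u_j\mathrm N_{m_j,V_j}(x_i)}{u_\ell \mathrm N_{m_\ell,V_\ell}(x_i)}&=\frac{b^2}{n_j+b}+\phi_k(S_\ell)-\phi_k(S_j)+\big(\xi_i^{\mathrm T}B\xi_i-\operatorname{tr}B\Sigma_k\big)+O(1)\\&\ge c_1\kappa/2.\end{aligned} \tag{5.3}$$

(γ) *The preference persists.* Suppose that all weights are within $n^{-2}$ of their initial values. Since $\sum_i\xi_i\xi_i^{\mathrm T}\preceq2nI$, the weighted versions of $u_j$ and $S_j$ differ from the initial ones by $O(n^{-2})$, the latter in operator norm. So (5.2) changes by $O(dn^{-2})$. By (5.3), the next E-step gives
$$1-w_{L_i}(x_i)\le Ce^{-c_1\kappa/4}\le n^{-2}.$$
The first claim follows by induction. Each $V_j$ is a Schur complement of the weighted $S_j$ and hence lies within $C\sqrt{d/n}$ of $I$. This is the second claim. ∎

**5.2 Corollary.** *Under the assumptions of Theorem 5.1, there are $c,C>0$ such that the following holds if $d\ge2$ and $Cd\le n\le cd^2/\ln d$. Replicate EM on the same sample from at most $\exp(cd^2/n)$ random partitions. With probability at least $1-\exp(-cd^2/n)$, the MAP partition of every run equals its initial partition at all times. Moreover, under any relabeling, none of them classifies more than a fraction $1/g+d/n$ of the observations correctly.*

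*Proof.* By A.1(e), a random partition exceeds this fraction with probability at most $2\,g!\,e^{-2\kappa}$. Since $\kappa\ge(\ln d)/c$ and $\ln n\le2\ln d$, Theorem 5.1 and a union bound give the claim for small $c$. ∎

**5.3 Summary and discussion.** Consider the mixtures of Theorem 4.1 with $h=0$, and start EM from random partitions. One replication suffices if $n\gg d^2(\ln n)^4$, whereas $\exp(cd^2/n)$ replications do not if $Cd\le n\le cd^2/\ln d$. This locates the threshold up to logarithmic factors. It is a threshold for this algorithm and this start; we claim no lower bound for other methods.

The frozen solutions differ from the familiar spurious maxima, which have a small, nearly degenerate component. Their classes are all large, and their HDBT ratio tends to 1 as $n/d\to\infty$. An HDBT constraint with a fixed constant below 1 is then never active, and balance alone does not expose them.

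Several questions remain open. The constants $\Delta_0$ and $h_0$ come from compactness and are not explicit. The positive results do not cover equal mixing rates, arbitrary pairs of covariance matrices, or more than two components. With outliers, they do not cover a randomly chosen first subset. Freezing is proved for random partitions without trimming, and not for weights that are uniform on the simplex.

## A Appendix

**A.1 Results used from the literature.**

(a) Let $\xi_1,\dots,\xi_n$ be i.i.d. random vectors with second-moment matrix $\Sigma$. Put $\delta=C(\mathrm E\max_i|\xi_i|^2\,\ln n/n)^{1/2}$. Then
$$\mathrm E\Big\|\frac1n\sum\xi_i\xi_i^{\mathrm T}-\Sigma\Big\|\le\max(\|\Sigma\|^{1/2}\delta,\delta^2)$$
(Vershynin, 2012, Theorem 5.48).

(b) If the $\xi_i\in\mathbb R^k$ are moreover sub-Gaussian, $\Sigma=I$, and $n\ge k$, then this norm is at most $C\sqrt{k/n}$ with probability at least $1-2e^{-k}$. Here $C$ depends only on the sub-Gaussian norm (ibid., Theorem 5.39).

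(c) For a class of sets of VC dimension $k$, $\mathrm E\sup_S|P_n(S)-P(S)|\le C\sqrt{k/n}$ (Vershynin, 2018, Theorem 8.3.23).

(d) Let $\xi$ be normal, with mean and covariance matrix bounded in norm, and let $B$ be symmetric. Then $|\xi^{\mathrm T}B\xi-\mathrm E\xi^{\mathrm T}B\xi|>t$ has probability at most
$$4\exp\big(-c\min(t^2/\|B\|_F^2,\;t/\|B\|)\big).$$
This is the Hanson–Wright inequality (ibid., Theorem 6.2.1), combined with the normal tail bound for the linear term.

(e) Let a function of $n$ independent variables change by at most $a$ when one variable is changed. Then it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/(na^2))$ (McDiarmid, 1989).

**A.2 Lemma.** *Let $Q$ be a mixture of normal distributions $\mathrm N_{m,V}$ with $|m|+\|V-I\|_F\le M$. Then $Qf^4\le C|f|^4$ for $f\in\mathcal H$, where $C$ depends only on $M$. In the setting of 2.3, $\operatorname{dist}(P,\bar P)\le Ch$ for small $h$.*

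*Proof.* For each component, $|\mathrm N_{m,V}T|\le C$. By the Gaussian Poincaré inequality, the variance of $f$ is at most $\|V\|\,\mathrm N_{m,V}|\nabla f|^2\le C|f|^2$. Quadratic polynomials in normal variables satisfy $\mathrm Ef^4\le81(\mathrm Ef^2)^2$ (Janson, 1997, Theorem 5.10). This proves the first claim.

The squared Hellinger distance of $P$ and $\bar P$ is at most the Kullback–Leibler divergence of their first components, which is $O(h^2)$. For $|f|=1$, Cauchy–Schwarz and the first claim give $|(P-\bar P)(\sigma'(q)f^2)|\le Ch$. ∎

**A.3 Lemma.** *Let $P$ be a mixture as in Lemma A.2, and suppose that $\delta_n=(d+\ln n)\sqrt{\ln n/n}\le1$. Then*
$$\mathrm E\operatorname{dist}(P_n,P)\le C\big((d^2/n)^{1/4}+\delta_n\big).$$

*Proof.* We have $|T(x)|^2\le C(d+|x|^4)$, so $\mathrm E\max_i|T(x_i)|^2\le C(d+\ln n)^2$. By A.1(a), $\mathrm E\|K_{P_n}-K_P\|\le C\delta_n$.

Let $\beta_n$ be the supremum of $|P_n-P|$ over the sets $\{|q|<a\}\cap\{|f|>b\}$ with $q,f\in\mathcal H$ and $a,b\ge0$. These are preimages under $T$ of Boolean combinations of four half-spaces of $\mathcal H$. Their VC dimension is $O(d^2)$, so $\mathrm E\beta_n\le Cd/\sqrt n$ by A.1(c).

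For $|f|=1$ and $B>0$, put $\psi=\min(f^2,B)$. Integration over the level sets of $\sigma'(q)$ and $\psi$ gives
$$|(P_n-P)(\sigma'(q)\psi)|\le B\beta_n,\qquad|(P_n-P)\psi|\le B\beta_n .$$
By Lemma A.2, $P(f^2-\psi)\le C/B$. Consequently,
$$P_n(f^2-\psi)\le C/B+B\beta_n+\|K_{P_n}-K_P\| .$$
Together these estimates yield $\operatorname{dist}(P_n,P)\le2B\beta_n+C/B+\|K_{P_n}-K_P\|$. Take $B=(n/d^2)^{1/4}$. ∎
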